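# Sharp Constants and Exponents for Task-Space Complexity in Zero-shot Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-space complexity is the least number of source tasks whose controllers transfer zero-shot to a $d$-dimensional task family with loss at most $\varepsilon$. The known bounds have order $\varepsilon^{-d}$, and the lower one does not apply to small smooth ensembles. We determine the exact leading constant when a set of tied contexts is null. For smooth ensembles of $P\le d+1$ controllers, we show that the worst-case order is $\varepsilon^{-(d+P-1)/2}$. On a convex context space, after almost every linear offset of the performance, the complexity is $O(\varepsilon^{-(P-1)})$, and $O(\log(1/\varepsilon))$ for a single controller, whatever the dimension. Each of these orders is attained.

## I. Introduction

A controller tuned for one payload, road surface, or spring constant often has to run on another. When operating conditions form a continuum, a designer can prepare controllers at finitely many *source* conditions and deploy each one, unchanged, on the *target* conditions where it still works well. The number of sources sets the size of the resulting library.

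Cho, Zhang, Du, Dong, and Wu [1] made this number precise. Tasks are indexed by contexts in a compact set $\Theta\subset\mathbb R^d$, and a design procedure attaches an ensemble of controllers to each context. A source covers a target if no member of its ensemble loses more than $\varepsilon$ there. The *task-space complexity* $\mathsf{Comp}_\varepsilon$ is the size of a smallest cover of $\Theta$. For small $\varepsilon$, their main theorem gives

$$
\frac{m_{\min}^d\,\mathrm{Vol}(\Theta)}{v_d}\ \le\ \varepsilon^d\,\mathsf{Comp}_\varepsilon\ \le\ \frac{2^dL_{\max}^d\,\mathrm{Vol}(\Theta)}{v_d}+o(1). \tag{1}
$$

Here $L_{\max}$ and $m_{\min}$ are the largest and smallest local rates of loss, and $v_d$ is the volume of the unit ball. To our knowledge, these are the best available bounds.

The two sides of (1) differ by the factor $(2L_{\max}/m_{\min})^d$. The lower bound also needs two strong hypotheses. No source may cover a distant target, and $m_{\min}$ must be positive. For differentiable performance, positivity forces the members' gradients to positively span $\mathbb R^d$ at every interior source. This is impossible with at most $d$ members, and it fails in the mass–spring–damper experiment of [1].

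We ask *what the true constant is, and what replaces the exponent $d$ when positive spanning fails*. We use direction-dependent rates, which [1] proposes as future work. The contributions are the following.

1. **Exact leading constant.** For smooth ensembles whose ties form a null set, $\varepsilon^d\mathsf{Comp}_\varepsilon$ converges to an explicit integral, with no spanning or localization hypothesis (Theorem 1). Under the hypotheses of [1] alone, we obtain the asymptotically optimal constants on both sides of (1) (Corollary 1).
2. **Ensemble size in the exponent.** Smooth ensembles of $P\le d+1$ members have complexity $O(\varepsilon^{-(d+P-1)/2})$. On convex context spaces, an instance-dependent integral refines this bound (Theorem 2).
3. **A dimension-free generic exponent.** On convex context spaces, almost every linear offset of the performance lowers the bound to $O(\varepsilon^{-(P-1)})$, or $O(\log(1/\varepsilon))$ if $P=1$ (Theorem 3).
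4. **Lower bounds without positive spanning.** A second integral bounds the complexity from below (Theorem 4). It shows that the orders in items 2 and 3 are optimal for every $d$ and $P\le d+1$.
5. **Irregular design procedures.** For one controller on a convex context space, the exponent $d/2$ holds under arbitrary dependence on the source. For two controllers, the corresponding uniform bound fails (Propositions 2 and 3).

## II. Related Work

**Coverings of Control Tasks.** Modi et al. [2] cover contexts by balls whose radius comes from Lipschitz constants of the model. Preiss and Sukhatme [3] count the controllers needed for a multiplicative suboptimality guarantee. We study the source-relative quantity of [1] and keep its definitions.

**Covering Asymptotics.** Translative covering densities are classical [4]. Anderson et al. [5], extending Kolmogorov and Tikhomirov, prove that covering numbers of arbitrary compact sets in a finite-dimensional normed space have exact asymptotics. Lemma 3 is the asymmetric version of that fact. Freezing a varying metric on small cells is also standard [6]. The signed divergence is not a metric, however. It can be negative, its sublevel sets can be large or disconnected, and it has no triangle inequality.

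**Approximate Pareto Sets.** If all sources share one ensemble of $P$ controllers, a cover is an approximate Pareto set for $P$ objectives. The grid argument of Papadimitriou and Yannakakis [7] then gives $O(\varepsilon^{-(P-1)})$ sources, and Wegel et al. [8] derive the limiting distribution of such covers. When ensembles vary with the source, there is no common objective vector, and the worst-case exponent is larger. We use the grid argument locally, in Lemma 4.

**Instance-Dependent and Generic Bounds.** Dyadic refinement and integral bounds appear in certified Lipschitz optimization [9]. We treat the boundary with Robinson's normal map [10]. Theorem 3 is in the spirit of Smale's description of generic Pareto-critical sets [11] and Yomdin's quantitative Sard theorem [12]. Its proof adapts the covering argument behind the Hardy–Littlewood maximal inequality.

**Incidence Constructions.** Hunter et al. [13] lift finite-field incidence configurations to Euclidean ones, and Pohoata [14] obtains the sharp exponent for the planar point–line separation problem. Proposition 3 applies the lifting idea to the classical elliptic quadric.

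## III. Preliminaries

Let $J(x,\pi)$ be the performance of controller $\pi$ at context $x$, and let $\Pi(\theta)$ be the ensemble of source $\theta$. The signed divergence and the tolerance sets of [1] are

$$
D(\theta;x)=\sup_{\pi\in\Pi(\theta)}\bigl(J(\theta,\pi)-J(x,\pi)\bigr),\qquad S_\varepsilon(\theta)=\{x\in\Theta: D(\theta;x)\le\varepsilon\}.
$$

The complexity $\mathsf{Comp}_\varepsilon$ is the least number of sets $S_\varepsilon(\theta)$, $\theta\in\Theta$, that cover $\Theta$.

**Assumption 1 (Standing conditions).** The set $\Theta$ is nonempty and compact and has no isolated points. All ensembles are nonempty, and $D$ is finite.

Fix $r>0$. The rates $L_{\max}$ and $m_{\min}$ are the supremum and infimum of $D(\theta;x)/|x-\theta|$ over $0<|x-\theta|\le r$. The family is *localized* if, for some $\varepsilon_0>0$, $D(\theta;x)>\varepsilon_0$ whenever $|x-\theta|>r$.

An *offset* $w\in\mathbb R^d$ replaces $J(x,\pi)$ by $J(x,\pi)+w^\top x$ and keeps the ensembles. It does not change the ranking of controllers on any task. The divergence becomes $D(\theta;x)-w^\top(x-\theta)$, and we write $\mathsf{Comp}^w_\varepsilon$ for the resulting complexity.

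Let $B_t(x)$ be the closed Euclidean ball and $B=B_1(0)$. A *$t$-net* is a maximal $t$-separated subset. For a nonempty compact convex set $K$, put

$$
\sigma_K(h)=\max_{g\in K}g^\top h,\qquad K^\circ=\{h:\sigma_K(h)\le1\}.
$$

The function $\sigma_K$ is subadditive, and $|\sigma_K(h)-\sigma_{K'}(h)|\le d_H(K,K')|h|$, where $d_H$ is the Hausdorff distance.

Let $N(A,W)$ be the least number of translates of a convex body $W$ that cover $A$, and let $\vartheta(W)$ be the translative covering density of $W$. We use two classical facts [4]. First, $1\le\vartheta(W)\le C_d$, where $C_d=O(d\log d)$. Second, for a cube $F$,

$$
\lim_{\varepsilon\to0}\varepsilon^dN(F,\varepsilon W)=\vartheta(W)\,\mathrm{Vol}(F)/\mathrm{Vol}(W). \tag{2}
$$

Formula (2) extends to finite unions of grid cubes. Subadditivity gives one inequality, and shrinking the cubes slightly apart gives the other. We write $\vartheta_d=\vartheta(B)$.

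## IV. Directional Rates

### A. Rate Fields

We replace the two scalar rates by a convex set at each source.

**Definition 1 (Rate field).** A *rate field* is a $d_H$-continuous map $K$ from $\Theta$ to the nonempty compact convex subsets of $\mathbb R^d$. It is an *upper model* if

$$
D(\theta;x)\le\sigma_{K(\theta)}(x-\theta)+o(|x-\theta|)
$$

uniformly as $|x-\theta|\to0$. It is a *lower model* if the reverse inequality holds in the same sense, and *exact* if it is both.

The results on exponents use a quantitative upper model.

**Assumption 2 (Second-order upper model).** There are a rate field $K$, constants $L\ge1$ and $\lambda,\beta\ge0$, and an integer $0\le k\le d$ such that, for all $\theta,x\in\Theta$:

(i) $K(\theta)\subseteq LB$, and $K(\theta)$ has affine dimension at most $k$;

(ii) $d_H(K(\theta),K(x))\le\lambda|x-\theta|$;

(iii) $D(\theta;x)\le\sigma_{K(\theta)}(x-\theta)+\beta|x-\theta|^2$ if $|x-\theta|\le r$.

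The setting of [1] is included: take $K\equiv L_{\max}B$, $k=d$, and $\lambda=\beta=0$. Smoothness permits a smaller $k$.

**Lemma 1 (Smooth ensembles).** Let $\Pi(\theta)=\{\pi_1(\theta),\dots,\pi_P(\theta)\}$. Suppose each $F_i(x,\theta)=J(x,\pi_i(\theta))$ extends to a neighborhood of $\Theta\times\Theta$ on which $\nabla_xF_i$ exists and is Lipschitz. Then

$$
K(\theta)=\operatorname{conv}\{-\nabla_xF_i(\theta,\theta):1\le i\le P\}
$$

is exact. For small $r$, it satisfies Assumption 2 with $k=\min\{P-1,d\}$.

*Proof.* Taylor's formula gives $F_i(\theta,\theta)-F_i(x,\theta)=-\nabla_xF_i(\theta,\theta)^\top(x-\theta)+O(|x-\theta|^2)$, uniformly for nearby $\theta$ and $x$. Take the maximum over $i$. The convex hull of $P$ points has dimension at most $P-1$ and is Lipschitz in those points. ∎

### B. Incoming Rates and Source Density

A target that some other source covers with room to spare should contribute nothing to the leading term. We detect such targets by fixing the target and varying the source.

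**Definition 2 (Incoming rate).** For $x\in\Theta$, let

$$
m(x)=\inf_{\theta\in\Theta\setminus\{x\}}\frac{D(\theta;x)}{|x-\theta|}.
$$

We call $x$ a *tie* if $m(x)=0$. Let $U$ be the compact set of contexts that lie in the interior, relative to $\Theta$, of no set $S_0(\theta)$.

**Definition 3 (Source density).** Put $\kappa(K)=\vartheta(K^\circ)/\mathrm{Vol}(K^\circ)$ if $0\in\operatorname{int}K$, and $\kappa(K)=0$ otherwise.

For example, $\kappa(gB)=\vartheta_dg^d/v_d$ for $g>0$. In one dimension, $\kappa([-a,b])=ab/(a+b)$ for $a,b>0$. For $\eta>0$, write $K^\eta=\operatorname{conv}(K\cup\{0\})\oplus\eta B$.

**Lemma 2 (Properties of the density).** The function $\kappa$ is monotone under inclusion and homogeneous of degree $d$. It is continuous at every $K$ with $0\in\operatorname{int}K$. For every $K$, $\kappa(K^\eta)\downarrow\kappa(K)$ as $\eta\downarrow0$.

*Proof.* Monotonicity and homogeneity follow from (2). If $0\in\operatorname{int}K$ and $0<\zeta<1$, all convex sets close enough to $K$ lie between $(1-\zeta)K$ and $(1+\zeta)K$. This gives continuity, and also the last claim in this case.

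Otherwise, $\sigma_K(u)\le0$ for some unit vector $u$. For $\eta\le1$, the body $(K^\eta)^\circ$ contains both $u/\eta$ and a fixed ball. Its volume therefore tends to infinity, while its covering density stays below $C_d$. ∎

**Lemma 3 (Covering a compact set).** If $A$ is compact and $0\in\operatorname{int}K$, then $\varepsilon^dN(A,\varepsilon K^\circ)\to\kappa(K)\mathrm{Vol}(A)$. The limit is the same if the translation vectors must lie in $A$.

*Proof.* Let $W=K^\circ\subseteq RB$. Fix $\zeta>0$, and choose $b>0$ with $bB\subseteq\zeta W$. Let $F\supseteq A$ be a finite union of grid cubes with $\mathrm{Vol}(F\setminus A)\le\delta$. Applying (2) to $F$ and letting $\delta\to0$ gives the upper limit.

For the lower limit, enlarge the members of an optimal cover of $A$ to translates of $(1+\zeta)\varepsilon W$. They now cover $A\oplus b\varepsilon B$. Cover the rest of $F$ by further translates placed at a $b\varepsilon$-net of it. The open balls of radius $b\varepsilon/2$ around the net points are disjoint and lie in $(F\oplus b\varepsilon B)\setminus A$. Hence

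$$
\frac{\kappa(K)\mathrm{Vol}(F)}{(1+\zeta)^d}\le\liminf_{\varepsilon\to0}\varepsilon^dN(A,\varepsilon W)+\frac{\delta}{v_d(b/2)^d}.
$$

Let $\delta\to0$ and then $\zeta\to0$.

For the last claim, start again from an optimal cover. Move each translation vector within $b\varepsilon$ of $A$ to a nearest point of $A$, and enlarge its translate by the factor $1+\zeta$. The other vectors have distance in $(b\varepsilon,R\varepsilon]$ from $A$. A $b\varepsilon$-net of them has $o(\varepsilon^{-d})$ points, because the volume of $(A\oplus(R+b)\varepsilon B)\setminus A$ tends to zero.

Their translates therefore lie in $o(\varepsilon^{-d})$ balls of radius $(R+b)\varepsilon$, hence in $o(\varepsilon^{-d})$ pieces of diameter $b\varepsilon$. Add one point of $A$ from each piece that meets $A$. We obtain a cover by $N(A,\varepsilon W)+o(\varepsilon^{-d})$ translates of $(1+\zeta)\varepsilon W$, all with vectors in $A$. Rescale and let $\zeta\to0$. ∎

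## V. Task-Space Complexity

### A. The Leading Constant

**Theorem 1 (Leading constant).** Let $K$ be a rate field.

(a) If $K$ is an upper model, then
$$\limsup_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon\le\int_U\kappa(K(x))\,dx.$$

(b) If $K$ is a lower model and $A\subseteq\Theta$ is compact with $\inf_Am>0$, then
$$\liminf_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon\ge\int_A\kappa(K(x))\,dx.$$

(c) Suppose $K$ is exact and every $D(\theta;\cdot)$ is continuous on $\Theta$. If the ties form a null set, then
$$
\lim_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon=\int_{\{m>0\}}\kappa(K(x))\,dx. \tag{3}
$$
This limit is positive if and only if $\{m>0\}$ has positive volume.

(d) If every $D(\theta;\cdot)$ is continuous, then after almost every offset $w$ the ties form a null set. For an exact $K$, formula (3) thus holds for almost every $w$, with the field $K-w$ and the incoming rate of the offset problem.

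*Proof.* (a) Fix $\eta>0$, and tile $\mathbb R^d$ by closed cubes of diameter $s$. The cubes that miss $U$ meet $\Theta$ in a compact set disjoint from $U$. Finitely many sets $S_0(\theta)$ cover it, so it costs a number of sources independent of $\varepsilon$.

In each other cube $Q$, choose $z_Q\in Q\cap U$. If $s$ is small, then for all $\theta,x\in Q\cap\Theta$,

$$
D(\theta;x)\le\sigma_{K(z_Q)^\eta}(x-\theta),\qquad K(z_Q)^\eta\subseteq K(x)^{2\eta}.
$$

Thus $\theta$ covers every point of $Q\cap\Theta$ in $\theta+\varepsilon(K(z_Q)^\eta)^\circ$. Apply Lemma 3 to each $Q\cap\Theta$, with translation vectors in that set:

$$
\limsup_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon\le\sum_Q\kappa(K(z_Q)^\eta)\,\mathrm{Vol}(Q\cap\Theta)\le\int_{\Theta\cap(U\oplus sB)}\kappa(K(x)^{2\eta})\,dx.
$$

Let $s\to0$ and then $\eta\to0$, using Lemma 2 and dominated convergence.

(b) As $c\downarrow0$, the compact sets $\{x\in A:cB\subseteq K(x)\}$ increase to the part of $A$ where the integrand is positive. We may therefore assume that $m\ge c>0$ and $cB\subseteq K(x)$ throughout $A$.

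Fix $\eta>0$ and use the same tiling. For each cube $Q$ whose interior meets $A$, choose $z_Q\in A\cap Q$ and a compact set $A_Q\subseteq A\cap\operatorname{int}Q$. If $x\in A_Q\cap S_\varepsilon(\theta)$, then $|x-\theta|\le\varepsilon/c$. For small $\varepsilon$ this forces $\theta\in\operatorname{int}Q$, so no source serves two of the sets $A_Q$. If $s$ is small in terms of $\eta c$, we also have

$$
\sigma_{K(z_Q)}(x-\theta)\le D(\theta;x)+\eta c|x-\theta|\le(1+\eta)\varepsilon.
$$

Hence $\mathsf{Comp}_\varepsilon\ge\sum_QN(A_Q,(1+\eta)\varepsilon K(z_Q)^\circ)$. By Lemma 3, the lower limit is at least $(1+\eta)^{-d}\sum_Q\kappa(K(z_Q))\mathrm{Vol}(A_Q)$. Let each $A_Q$ exhaust $A\cap\operatorname{int}Q$. Then let $s\to0$, using the uniform continuity of $\kappa(K(\cdot))$ on $A$, and finally let $\eta\to0$.

(c) Continuity makes every set $\{m\ge c\}$ closed and gives $U\subseteq\{m\ge0\}$. Combine (a) with (b) for $A=\{m\ge c\}$, and let $c\downarrow0$.

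At a Lebesgue density point $x$ of $\Theta$, every unit vector $u$ is a limit of directions $(x-\theta)/|x-\theta|$ with $\theta\to x$ in $\Theta$. So $\sigma_{K(x)}(u)\ge m(x)$, and the integrand is positive almost everywhere on $\{m>0\}$.

(d) Let $m_w$ be the incoming rate after the offset $w$. It is upper semicontinuous in $(w,x)$, since its superlevel sets are intersections of closed sets. For fixed $x$, the set

$$
\Gamma(x)=\{w:m_w(x)\ge0\}=\{w: w^\top(x-\theta)\le D(\theta;x)\ \text{for all }\theta\in\Theta\}
$$

is closed and convex. If $B_c(w)\subseteq\Gamma(x)$, testing $w+c(x-\theta)/|x-\theta|$ for each $\theta$ shows that $m_w(x)\ge c$. Thus $\{w:m_w(x)=0\}$ lies in the boundary of a convex set and is null. Fubini's theorem finishes the proof. ∎

Constant fields give a direct improvement of (1) under its own hypotheses.

**Corollary 1 (Optimal constants for scalar rates).** If $0<L_{\max}<\infty$, then

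$$
\limsup_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon\le\vartheta_dL_{\max}^d\mathrm{Vol}(\Theta)/v_d.
$$

If the family is localized and $m_{\min}>0$, then

$$
\liminf_{\varepsilon\to0}\varepsilon^d\mathsf{Comp}_\varepsilon\ge\vartheta_dm_{\min}^d\mathrm{Vol}(\Theta)/v_d.
$$

Neither constant can be improved.

*Proof.* Use (a) with $K\equiv L_{\max}B$. Use (b) with $K\equiv m_{\min}B$ and $A=\Theta$, noting that $m\ge\min\{m_{\min},\varepsilon_0/\operatorname{diam}\Theta\}$. For the singleton ensembles with $J(x,\pi_\theta)=-g|x-\theta|$, both rates equal $g$ and the bounds coincide. ∎

In particular, the factor $2^d$ in (1) becomes $\vartheta_d=O(d\log d)$. The last example also shows that no exponent below $d$ is possible for merely Lipschitz performance, even with one controller per source.

### B. Upper Bounds from the Ensemble Dimension

When $k<d$, Theorem 1(a) gives only $o(\varepsilon^{-d})$. We now find the correct power. In this subsection and the next, $C$ and $c$ denote positive constants that depend only on $d,L,\lambda,\beta,r$, and $\operatorname{diam}\Theta$. Put

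$$
H=1+16(\lambda+\beta),\qquad t_0=\min\{1,r/4\}.
$$

The next lemma says that, within a ball of radius $2t$, about $t^{-k}$ sources can stand in for all the others, with error of order $t^2$.

**Lemma 4 (Local library).** Let Assumption 2 hold, let $x_0\in\Theta$ and $0<t\le t_0$, and put $Q=\Theta\cap B_{2t}(x_0)$. There is a set $F(x_0,t)\subseteq Q$ of at most $Ct^{-k}$ points with the following property. For all $x,y\in Q$, some $\theta\in F(x_0,t)$ satisfies

$$
D(\theta;x)\le\sigma_{K(x)}(x-y)+Ht^2. \tag{4}
$$

*Proof.* Fix $g_0\in K(x_0)$. Let $E$ be the span of $K(x_0)-g_0$, with orthogonal projection $P_E$. Since $\dim E\le k$, the set $P_EQ$ is covered by at most $Ct^{-k}$ closed cells of diameter at most $t^2/(2L)$. From each nonempty preimage of a cell in $Q$, select a maximizer of $\theta\mapsto g_0^\top\theta$. These points form $F(x_0,t)$.

Given $y$, let $\theta$ be the point selected for a cell containing $P_Ey$. For every $g\in K(x_0)$,

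$$
g^\top(y-\theta)=g_0^\top(y-\theta)+(g-g_0)^\top P_E(y-\theta)\le t^2.
$$

Since $|x-\theta|\le4t\le r$, Assumption 2 and subadditivity give

$$
\begin{aligned}
D(\theta;x)&\le\sigma_{K(x_0)}(x-\theta)+(8\lambda+16\beta)t^2\\
&\le\sigma_{K(x_0)}(x-y)+(1+8\lambda+16\beta)t^2\\
&\le\sigma_{K(x)}(x-y)+Ht^2.\qquad\blacksquare
\end{aligned}
$$

For convex $\Theta$, let $p(z)$ be the nearest point of $\Theta$ to $z$, and define

$$
\chi(z)=\operatorname{dist}\bigl(z-p(z),K(p(z))\bigr),\qquad z\in Z:=\Theta\oplus(L+1)B.
$$

On $\Theta$, this is the distance from the origin to $K(z)$. Outside $\Theta$, it measures how far the rate set is from containing a given outward normal vector. Both $p$ and $\mathrm{id}-p$ are nonexpansive, so $\chi$ is $(1+\lambda)$-Lipschitz.

**Theorem 2 (Upper bounds).** Let Assumption 2 hold and let $0<\varepsilon\le1$.

(a) For every compact $\Theta$,
$$\mathsf{Comp}_\varepsilon\le C\,\varepsilon^{-(d+k)/2}.$$

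(b) If $\Theta$ is convex, then
$$
\mathsf{Comp}_\varepsilon\le C\int_Z\frac{dz}{(\chi(z)+\sqrt\varepsilon)^{d+k}}. \tag{5}
$$

*Proof.* Put $t_j=2^{-j}t_0$, and let $n\ge0$ be the least index with $Ht_n^2\le\varepsilon$. Then $t_n\ge c\sqrt\varepsilon$.

(a) Take the union of the sets $F(x_0,t_n)$ over a $t_n$-net of $\Theta$. It has at most $Ct_n^{-d-k}$ points, and (4) with $y=x$ shows that it is a cover.

(b) *Construction.* Call $x\in\Theta$ *$t$-stationary* if

$$
\sigma_{K(x)}(x-y)>-Ht^2\quad\text{for all }y\in\Theta\cap B_t(x).
$$

Let $X_0=\Theta$. For $j\ge1$, let $X_j$ be the set of $t_{j-1}$-stationary contexts. Let $N_j$ be a $t_j$-net of $X_j$, and select all the sources in $F(x_0,t_j)$ for $x_0\in N_j$ and $0\le j\le n$.

Given a target $x$, let $j\le n$ be the largest index with $x\in X_j$, and choose $x_0\in N_j$ within $t_j$ of $x$. If $j=n$, then (4) with $y=x$ gives a selected source with loss at most $\varepsilon$. If $j<n$, then $x$ is not $t_j$-stationary. Some $y\in\Theta\cap B_{t_j}(x)$ then has $\sigma_{K(x)}(x-y)\le-Ht_j^2$, and (4) gives a selected source with loss at most zero. Therefore

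$$
\mathsf{Comp}_\varepsilon\le C\sum_{j=0}^n|N_j|\,t_j^{-k}.
$$

*Stationary contexts make $\chi$ small.* Let $x$ be $t$-stationary, with $t\le1$. The minimax theorem, applied to the compact convex sets $K(x)$ and $\Theta\cap B_t(x)$, gives $g\in K(x)$ such that

$$
g^\top(y'-x)\le Ht^2\quad\text{for all }y'\in\Theta\cap B_t(x).
$$

Put $z_x=x+g$ and $y=p(z_x)$. The projection inequality $(z_x-y)^\top(x-y)\le0$ reads $|y-x|^2\le g^\top(y-x)$. If $|y-x|>t$, take $y'$ on the segment from $x$ to $y$ at distance $t$ from $x$. This gives $g^\top(y-x)\le Ht|y-x|$. So $|y-x|\le Ht$ in either case. Since $z_x-y=g+(x-y)$, we get $\chi(z_x)\le(1+\lambda)Ht$.

The ball $B_t(z_x)$ lies in $Z$. With $M=(1+\lambda)(H+1)$, each of its points $z$ satisfies

$$
\chi(z)\le Mt,\qquad |p(z)-x|\le(H+1)t.
$$

*Counting.* Apply this with $t=2t_j$ to the points $x\in N_j$, for $j\ge1$. These points are $t_j$-separated, so the second inequality shows that each $z$ lies in at most $(4H+5)^d$ of the balls. By the first inequality, $|N_j|\le Ct_j^{-d}\,\mathrm{Vol}\{z\in Z:\chi(z)\le2Mt_j\}$. Hence

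$$
\mathsf{Comp}_\varepsilon\le C+C\sum_{j=1}^nt_j^{-d-k}\,\mathrm{Vol}\{z\in Z:\chi(z)\le2Mt_j\}. \tag{6}
$$

For fixed $z$, the sum of $t_j^{-d-k}$ over the indices with $\chi(z)\le2Mt_j$ is at most $2\max\{\chi(z)/(2M),t_n\}^{-d-k}$. Integrating over $z$ gives (5). The additive constant is absorbed because $Z$ contains a unit ball and $\chi\le2L+1$ on $Z$. ∎

Large ensembles can also beat the exponent $d$, provided their members share a direction of improvement.

**Proposition 1 (A common direction).** Let $\Theta$ be a convex body, and let $K$ be an upper model with $0\notin K(x)$ for all $x\in\Theta$. Then $\mathsf{Comp}_\varepsilon=O(\varepsilon^{-(d-1)})$.

*Proof.* By compactness, there are $0<\gamma\le L$ with $\operatorname{dist}(0,K(x))\ge\gamma$ and $K(x)\subseteq LB$ for all $x$. Choose $s>0$ such that $D(\theta;x)\le\sigma_{K(x)}(x-\theta)+\gamma|x-\theta|/2$ whenever $|x-\theta|\le2s$.

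For a target $x$, choose a unit vector $u$ with $\sigma_{K(x)}(-u)\le-\gamma$. Let $\ell\in[0,s]$ be maximal with $y=x+\ell u\in\Theta$. Every source within $s$ of $y$ satisfies

$$
D(\theta;x)\le-\gamma\ell/2+2L|\theta-y|.
$$

If $\ell=s$, a point of a fixed $\gamma s/(4L)$-net of $\Theta$ covers $x$. Otherwise $y\in\partial\Theta$, and for small $\varepsilon$ a point of an $\varepsilon/(2L)$-net of $\partial\Theta$ covers $x$. The second net has $O(\varepsilon^{-(d-1)})$ points. ∎

### C. Generic Performance

The worst case in Theorem 2 requires $\chi$ to be small on a large set. Almost every offset rules this out. Put

$$
\psi_k(\varepsilon)=\varepsilon^{-k}\ \ (k\ge1),\qquad \psi_0(\varepsilon)=\log(2/\varepsilon).
$$

**Theorem 3 (Dimension-free generic exponent).** Let $\Theta$ be convex, let Assumption 2 hold, and fix $R>0$. For every $\delta\in(0,1]$, all offsets $w\in RB$ outside a set of volume at most $\delta$ satisfy

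$$
\mathsf{Comp}^w_\varepsilon\le\frac{C}{\delta}\,\psi_k(\varepsilon)\qquad\text{simultaneously for all }0<\varepsilon\le1.
$$

Here $C$ may also depend on $R$. In particular, $\mathsf{Comp}^w_\varepsilon=O(\psi_k(\varepsilon))$ for almost every $w\in\mathbb R^d$.

*Proof.* For $|w|\le R$, the field $K-w$ satisfies Assumption 2 for the offset problem, with $L+R$ in place of $L$. Use the corresponding set $Z$, which does not depend on $w$. The function $\chi$ becomes

$$
\chi_w(z)=\operatorname{dist}(w,\Phi(z)),\qquad \Phi(z)=K(p(z))-z+p(z).
$$

Write $V_w(t)=\mathrm{Vol}\{z\in Z:\chi_w(z)\le t\}$. Fix $s\ge1$, and call $w\in RB$ *bad* if $V_w(t)>s\,t^{d-k}$ for some $t\in(0,1]$. The Vitali covering lemma gives countably many bad offsets $w_i$, with witnesses $t_i$, such that the balls $B_{2t_i}(w_i)$ are disjoint and the balls $B_{10t_i}(w_i)$ cover all bad offsets.

Fix $z$, and choose a $k$-dimensional affine subspace $\mathcal A$ containing $\Phi(z)$. If $\chi_{w_i}(z)\le t_i$, then $\mathcal A\cap B_{2t_i}(w_i)$ contains a $k$-dimensional disc of radius $t_i$. These discs are disjoint and lie in $\mathcal A\cap(R+2)B$. Comparing $k$-dimensional volumes, or counting points if $k=0$, gives

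$$
\sum_it_i^k\,\mathbf 1\{\chi_{w_i}(z)\le t_i\}\le(R+2)^k.
$$

Integrate over $z\in Z$:

$$
s\sum_it_i^d\le\sum_it_i^kV_{w_i}(t_i)\le(R+2)^k\,\mathrm{Vol}(Z).
$$

The bad offsets therefore lie in a set of volume at most $C_1/s$, where we may take $C_1\ge1$. Choose $s=C_1/\delta$.

If $w$ is not bad, then $V_w(t)\le Cs\,t^{d-k}$ for all $t>0$, the case $t>1$ being trivial. With the dyadic scales $t_j$ of Theorem 2, inequality (6) gives

$$
\mathsf{Comp}^w_\varepsilon\le Cs\sum_{j=0}^nt_j^{-2k}\le Cs\,\psi_k(\varepsilon).
$$

The last claim follows by letting $\delta\to0$ for each integer $R$. ∎

**Remark 1 (No offset is needed in regular cases).** The offset only expresses genericity. By (6), the original problem has complexity $O(\psi_k(\varepsilon))$ whenever $\mathrm{Vol}\{\chi\le t\}=O(t^{d-k})$.

### D. Lower Bounds without Positive Spanning

We replace linear growth in every direction by linear growth in $k$ directions and quadratic growth in the others. Fix $a>0$. Let $\tau(x)$ be the least norm of the center of a $k$-dimensional disc of radius $a$ contained in $K(x)$. A zero-dimensional disc is a point, and $\tau(x)=\infty$ if no such disc exists. By compactness and the continuity of $K$, the function $\tau$ is lower semicontinuous.

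**Theorem 4 (Lower bound).** Let $K$ be a $\lambda$-Lipschitz rate field, let $A\subseteq\Theta$ be compact, and let $\mu>\lambda$. Suppose that, for every source $\theta$ and every $x\in A\cap S_\varepsilon(\theta)$,

$$
D(\theta;x)\ge\sigma_{K(\theta)}(x-\theta)+\mu|x-\theta|^2.
$$

Then, with $c>0$ depending only on $d,\lambda,\mu$, and $a$,

$$
\mathsf{Comp}_\varepsilon\ge c\int_A\frac{dx}{(\tau(x)+\sqrt\varepsilon)^{d+k}}. \tag{7}
$$

*Proof.* It suffices to show that one source accounts for at most a constant amount of the integral. Fix $\theta$, and put $S=A\cap S_\varepsilon(\theta)$ and $t=\sqrt\varepsilon+\inf_S\tau$. If $t=\infty$, the integrand vanishes on $S$.

Otherwise, choose $x_0\in S$ with $\tau(x_0)\le t$. Let $E$ be the $k$-dimensional linear subspace parallel to a corresponding disc. For every $h$,

$$
\sigma_{K(\theta)}(h)\ge a|P_Eh|-\bigl(t+\lambda|x_0-\theta|\bigr)|h|.
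$$

Take $h=x_0-\theta$ and use $\varepsilon\le t^2$. This gives $(\mu-\lambda)|h|^2\le t|h|+t^2$, so $|x_0-\theta|\le Ct$. For an arbitrary $x\in S$ and $h=x-\theta$, we now obtain

$$
a|P_Eh|+\mu|h|^2\le t^2+Ct|h|.
$$

Hence $|h|\le Ct$ and $|P_Eh|\le Ct^2$. These constraints define a cylinder of volume at most $Ct^{d+k}$. The set $S$ lies in the Borel part of this cylinder where the integrand is at most $t^{-d-k}$, and the integral over that part is at most $C$. Sum over the sources of a cover. ∎

The order of the lower bound in (1) is the special case $k=d$, with $K\equiv(m_{\min}/2)B$, $a=m_{\min}/2$, and $\mu=m_{\min}/(2r)$. For $k=0$ and singleton $K$, the integrands in (5) and (7) are identical on $\Theta$.

### E. Irregular Design Procedures

A training procedure may return unrelated controllers at nearby sources, violating Assumption 2(ii). For singleton ensembles, this does not affect the worst-case exponent.

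**Proposition 2 (One controller).** Let $\Theta$ be convex and let $\beta>0$. Suppose $D(\theta;x)\le g_\theta^\top(x-\theta)+\beta|x-\theta|^2$ whenever $|x-\theta|\le r$, with arbitrary vectors $g_\theta$. Then $\mathsf{Comp}_\varepsilon=O(\varepsilon^{-d/2})$, with a constant depending only on $d,\beta,r$, and $\operatorname{diam}\Theta$.

*Proof.* Intersect $\Theta$ with grid cubes of diameter $\min\{r,\sqrt{\varepsilon/(2\beta)}\}$. In a resulting cell $Q$, consider the compact convex sets

$$
Q_\theta=\{x\in Q:g_\theta^\top(x-\theta)\ge\varepsilon/2\},\qquad\theta\in Q.
$$

Their intersection is empty because $\theta\notin Q_\theta$. By Helly's theorem, some at most $d+1$ of them have empty intersection. The corresponding sources cover $Q$. ∎

With two controllers and $d=3$, Theorem 2(a) gives $C\varepsilon^{-2}$. No such uniform bound holds without regular dependence on the source.

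**Proposition 3 (Two controllers).** For every prime $q\equiv3\pmod4$, there is a family on $[0,1]^3$ with two-member ensembles and

$$
J(x,\pi_\theta^\pm)=\pm g_\theta^\top(x-\theta)-|x-\theta|^2,\qquad |g_\theta|\le\sqrt3,
$$

such that $\mathsf{Comp}_\varepsilon\ge(10\varepsilon)^{-9/4}$ at $\varepsilon=q^{-4}/10$.

*Proof.* All congruences are modulo $q$. Consider the $q^9$ targets $(q^{-3}X,q^{-4}Y)$ with

$$
X\in\{0,\dots,q^3-1\}^2,\qquad Y\in\{0,\dots,q^4-1\},\qquad Y\equiv|X|^2.
$$

We arrange that each source covers at most one of them. Write the source as $\theta=(q^{-3}\xi,q^{-4}\eta)$. Take $g_\theta=(a/q,-1)$, with $a\in I:=\{0,\dots,q-1\}^2$ to be chosen. Since $D(\theta;x)=|g_\theta^\top(x-\theta)|+|x-\theta|^2$, a covered target satisfies

$$
\bigl|(Y-a^\top X)-(\eta-a^\top\xi)\bigr|\le1/10,\qquad |X-\xi|<q/2. \tag{8}
$$

If some $a\in I$ makes $\eta-a^\top\xi$ farther than $1/10$ from every integer, choose it. Then none of the targets is covered.

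Otherwise, for each $a\in I$, let $b(a)$ be the integer within $1/10$ of $\eta-a^\top\xi$. Each difference $b(a)-b(a+e_i)$ is an integer within $1/5$ of $\xi_i$, so it does not depend on $a$. Thus $b(a)=Y_0-a^\top X_0$ for some $Y_0\in\mathbb Z$ and $X_0\in\mathbb Z^2$.

Every residue modulo a prime is a sum of two squares. Choose $u\in\mathbb Z^2$ with $|u-X_0|^2\equiv|X_0|^2-Y_0$, and take $a\equiv2u$. By (8), a covered target has $Y=Y_0+a^\top(X-X_0)$. Therefore

$$
|X-u|^2\equiv Y-2u^\top X+|u|^2\equiv Y_0+|u-X_0|^2-|X_0|^2\equiv0.
$$

Since $-1$ is not a square modulo $q$, this forces $X\equiv u$. The second inequality in (8) then determines $X$, and the first determines $Y$. Hence at least $q^9=(10\varepsilon)^{-9/4}$ sources are needed. ∎

## VI. Examples

The explicit families below can all be realized as one-step decision problems with reward $J$.

### A. Sharpness of the Exponents

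**Example 1.** Let $\Theta=[-1,1]^d$ and $0\le k\le\ell\le d$. Let $\Lambda$ be the orthogonal projection onto the last $d-\ell$ coordinates. In the first $k$ coordinates, take a regular simplex $T$ centered at the origin, with inradius one and vertices $u_0,\dots,u_k$. For $k=0$, take $T=\{0\}$. Give each source $P=k+1$ controllers with

$$
J(x,\pi_{\theta,i})=-(u_i+\Lambda\theta)^\top(x-\theta)-2|x-\theta|^2.
$$

Then $K(\theta)=T+\Lambda\theta$, and Theorems 2 and 4 apply with $\lambda=1$, $\beta=\mu=2$, and $a=1/2$.

We have $\tau(x)\le|\Lambda x|$ and $\chi(z)\ge|\Lambda(z-2p(z))|$. Each coordinate of $z-2p(z)$ is a function of one variable with three linear pieces of slope $\pm1$. So $\mathrm{Vol}\{\chi\le t\}=O(t^{d-\ell})$. Inequalities (6) and (7) give

$$
\mathsf{Comp}_\varepsilon\asymp\varepsilon^{-(k+\ell)/2}\ \ \text{if }k+\ell>0,\qquad \mathsf{Comp}_\varepsilon\asymp\log(1/\varepsilon)\ \ \text{if }k=\ell=0.
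$$

The choice $\ell=d$ attains Theorem 2(a). The performance is quadratic, so further smoothness cannot lower that exponent.

For $\ell=k$ and any offset with $|w|\le1/2$, the set $K(x)-w$ contains a $k$-dimensional disc of radius $1/2$ centered at $\Lambda(x-w)$. Then (7) gives $\mathsf{Comp}^w_\varepsilon\ge c\,\psi_k(\varepsilon)$. Theorem 3 is thus sharp on a whole ball of offsets, including its logarithm.

### B. Distant Sources and Ties

**Example 2.** On $[0,1]$, let $J(x,\pi_\theta^\pm)=\pm(x-\theta)+M(x-\theta)^2$ with $M>1$. The gradients positively span $\mathbb R$ everywhere, but the lower bound in (1) applies for no choice of $r$. Here $K\equiv[-1,1]$ and $m(x)=1-M\max\{x,1-x\}$. Formula (3) gives

$$
\lim_{\varepsilon\to0}\varepsilon\,\mathsf{Comp}_\varepsilon=\max\{1/M-1/2,\,0\}.
$$

The constant therefore cannot be read from the gradients alone.

**Example 3.** On $[-1,1]$, let every source have the same two controllers, with performances $\pm x^2$. Then $D(\theta;x)=|x^2-\theta^2|$, and every context is a tie. The right side of (3) is zero, whereas $\mathsf{Comp}_\varepsilon=\lceil1/(2\varepsilon)\rceil$. The condition on ties cannot be dropped.

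### C. Linear-Quadratic Families

Consider stabilizable plants that depend smoothly on the context, with positive definite cost weights and a finite-horizon performance. Let each ensemble consist of the Riccati gain plus $P$ perturbations that are the same at every source. The Riccati gain is smooth in the context, and the cost is smooth in the plant and the gain, so Lemma 1 applies.

For a rectangle of stiffness and damping values, as in [1], the bound $O(\varepsilon^{-2})$ improves as follows.

| Members | Without an offset | Almost every offset |
|---|---|---|
| $P=1$ | $O(\varepsilon^{-1})$ | $O(\log(1/\varepsilon))$ |
| $P=2$ | $O(\varepsilon^{-3/2})$ | $O(\varepsilon^{-1})$ |

For their 30-member ensembles, the authors of [1] report that the gradients lie in an open half-plane at every selected source. If this holds at all contexts and the perturbations are shared, Proposition 1 gives $O(\varepsilon^{-1})$. We have not checked those conditions for their data.

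## VII. Conclusion

When ties are null, the coefficient of $\varepsilon^{-d}$ in task-space complexity is a covering density integrated over the contexts with positive incoming rate. For smooth ensembles of $P\le d+1$ controllers, the sharp worst-case exponent is $(d+P-1)/2$. On convex context spaces, the sharp generic bound has exponent $P-1$ and is logarithmic for one controller.

Theorem 1 is asymptotic. The bounds in Theorems 2–4 are nonasymptotic, but their constants depend on the dimension. Two questions remain open here: the leading constants at the smaller exponents, and the worst-case exponent for irregular ensembles with $2\le P\le d$.

## References

[1] J.-H. Cho, H. Zhang, S. Du, R. Dong, and C. Wu, "Formalizing and estimating task-space complexity for zero-shot generalization," arXiv:2606.20967, 2026.

[2] A. Modi, N. Jiang, S. Singh, and A. Tewari, "Markov decision processes with continuous side information," in *Algorithmic Learning Theory*, 2018.

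[3] J. A. Preiss and G. S. Sukhatme, "Suboptimal coverings for continuous spaces of control tasks," arXiv:2104.11865, 2021.

[4] C. A. Rogers, *Packing and Covering*. Cambridge University Press, 1964.

[5] A. Anderson, A. Reznikov, O. Vlasiuk, and E. White, "Polarization and covering on sets of low smoothness," arXiv:2106.11956, 2021.

[6] P. M. Gruber, "Asymptotic estimates for best and stepwise approximation of convex bodies I," *Forum Math.*, vol. 5, 1993.

[7] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. IEEE FOCS*, 2000.

[8] T. Wegel, F. Di Gennaro, G. So, and F. Yang, "Hedging on the frontier: Learning new tasks with few samples," arXiv:2605.30997, 2026.

[9] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977, 2021.

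[10] S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Res.*, vol. 17, 1992.

[11] S. Smale, "Global analysis and economics I: Pareto optimum and a generalization of Morse theory," in *Dynamical Systems*. Academic Press, 1973.

[12] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[13] Z. Hunter, C. Pohoata, J. Verstraete, and S. Zhang, "Large point-line matchings and small Nikodym sets," arXiv:2601.19879, 2026.

[14] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422, 2026.
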